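# Averaging gradients of path space losses: an Eyring–Kramers law for the Monte Carlo order in metastable control problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The relative entropy and log-variance losses for controlled diffusions have the same expected gradient, up to a factor of two. For a fixed time horizon, both empirical gradients converge at the rate $N^{-1/2}$ in the batch size $N$. We ask which rate holds uniformly in the horizon when the controlled dynamics is a metastable gradient diffusion. For the log-variance loss it is still $N^{-1/2}$. For the relative entropy loss it is at best $N^{-\gamma}$, even at the optimal control, where $\gamma$ is asymptotically the spectral gap divided by the instability rate of the saddle. This bound is attained for one-dimensional double wells, so that the *exponent* obeys an Eyring–Kramers law. For the potential $\kappa(x^2-1)^2$ it reads $\gamma\sim\frac{\sqrt2}{\pi}e^{-2\kappa}$. From dimension two on the exponent can be negative, although the dynamics is not chaotic.

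## 1 Introduction

Many solvers for Hamilton–Jacobi–Bellman (HJB) equations improve a feedback control by simulating $N$ trajectories and following an empirical gradient. Nüsken and Richter [11] organised these methods in terms of divergences between path measures. Two of their losses are closely tied. The relative entropy loss is differentiated through the simulated trajectories, whereas the log-variance loss holds the trajectories fixed. The resulting gradients agree in expectation, up to a factor of two [11, Proposition 4.3].

In the double well experiment of [11, Section 6.4], however, training with the relative entropy loss is unstable for $N=50$ and remains so for $N=1000$. The explanation offered there rests on the variance of the gradient at the optimal control $u^*$, which equals

$$\frac1N\,\mathbb E\int_0^T|(\nabla u^*)^\top(X_t,t)A_t|^2\,dt. \tag{1}$$

Here $A_t$ is the sensitivity of the trajectory to a change of the control, and $\nabla u^*$ tends to be large in metastable problems [11, Proposition 5.3 and Remark 5.4].

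Formula (1) suggests that a larger batch is a remedy. We ask how much a larger batch really achieves. Since the constant in (1) depends on $T$, we look for the largest $\gamma$ such that the error is $O(N^{-\gamma})$ in probability *uniformly in $T$*, and call it the *Monte Carlo order*. When the controlled process moves in a deep one-dimensional double well, we find

$$\gamma\sim\frac{\text{relaxation rate between the wells}}{\text{instability rate at the saddle}}. \tag{2}$$

The order is thus exponentially small in the barrier height. The cause lies in the tails of $A$, and it persists when $\nabla u$ vanishes.

### 1.1 Contributions and overview

1. In every dimension, we bound the error of the relative entropy gradient from below by the linear response of an arbitrary observable at a lag proportional to $\log N$ (Theorem 3.2).
2. We deduce that (2) is an upper bound in every dimension, and prove a matching lower bound for one-dimensional double wells and their products (Theorem 4.2).
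3. The same law holds after adding a control variate that makes the estimator robust at the solution in the sense of [11, Definition 5.1]. That notion therefore does not capture the whole advantage of the log-variance loss, whose order is at least $1/2$.
4. In each dimension $d\ge2$ we construct a double well with negative order (Theorem 4.5).

Section 2 introduces the setting and discusses earlier work. Section 3 treats finite horizons, Section 4 the Monte Carlo order, and Section 5 open problems. The longer proofs are collected in the appendix.

## 2 Controlled diffusions, gradient estimators and metastability

### 2.1 The control problem

For a large parameter $\kappa$ and a fixed $x_0\in\mathbb R^d$, consider

$$dX^u_t=\big(-\kappa\nabla\Psi(X_t^u)+u(X_t^u,t)\big)dt+dW_t,\qquad X_0^u=x_0,$$

with cost $\int_0^T(f+\frac12|u|^2)(X^u_t,t)\,dt+g(X^u_T)$. We evaluate gradients at a control that tilts $\Psi$ into another potential $U$, namely

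$$u=-\nabla V,\qquad V=\kappa(U-\Psi).$$

The process $X=X^u$ then has generator $L=\frac12\Delta-\kappa\nabla U\cdot\nabla$, semigroup $P_t$ and invariant law $\mu\propto e^{-2\kappa U}dx$. Up to additive constants, the costs are

$$f=-LV-\tfrac12|\nabla V|^2,\qquad g=V+r.$$

The function $r$ measures the distance from optimality. Two cases are of particular interest.

- If $r=0$, then $V$ solves the HJB equation and $u$ is the optimal control.
- If $U=\Psi$, then $f=0$, the terminal cost $g=r$ is arbitrary, and $u=0$ is the untrained control.

**Assumption 1.** The functions $U,\Psi,r$ are smooth and independent of $\kappa$. They and their derivatives grow at most polynomially. The potential $U$ is a Morse function with $\min U=0$ and at least two local minima, and $\nabla^2U\ge-C\,\mathrm{Id}$. Outside a compact set,

$$U\ge c|x|^2,\qquad 1+\|\nabla^2U\|\le C|\nabla U|^2/U.$$

This is assumed throughout. It covers $U=\sum_i(x_i^2-1)^2$. Since (1) vanishes when $\nabla u^*=0$, lower bounds at the optimum require a non-degeneracy condition, which we impose only where stated.

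**Assumption 2.** The matrix $B=\nabla^2(U-\Psi)$ is invertible at every local minimum of $U$.

At a saddle of index one, $\nabla^2U$ has a single negative eigenvalue $-\lambda$. Such saddles exist by Morse theory. We write $\lambda_-$ and $\lambda_+$ for the smallest and largest of the values $\lambda$.

For large $\kappa$, the operator $-L$ has discrete spectrum in $L^2(\mu)$, since it is conjugate to a Schrödinger operator with confining potential. Its spectral gap is denoted by $\omega$. Testing with a smoothed indicator of one well gives $\omega\le e^{-c\kappa}$.

### 2.2 Three estimators of one gradient

Fix $t_0\in(0,1]$ and let $T\ge t_0$. A *direction* is a vector field $\phi\in C_b^1$ with $|\phi|\le1$ that vanishes for $t\ge t_0$. Thus we differentiate with respect to parameters acting in a fixed initial window, which allows different horizons to be compared.

Let $J_{s,t}$ be the Jacobian of the flow of $X$, so that $\partial_tJ_{s,t}=-\kappa\nabla^2U(X_t)J_{s,t}$. Set

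$$A_t=\partial_\delta|_{\delta=0}X_t^{u+\delta\phi}=\int_0^tJ_{s,t}\phi(X_s,s)\,ds,\qquad I=\int_0^{t_0}\phi(X_s,s)\cdot dW_s.$$

The relative entropy gradient $\widehat G_{\rm RE}$ is the derivative of the empirical mean of the cost over $N\ge2$ trajectories. We write $\widehat G_{\rm LV}$ for half the derivative of the empirical log-variance loss of [11], with the forward control frozen at $u$.

**Proposition 2.1 (Representations).** The estimator $\widehat G_{\rm RE}$ is the mean of $N$ independent copies of

$$G_{\rm RE}=\kappa\int_0^TB(X_t)A_t\cdot dW_t+G_{\rm STL},\qquad G_{\rm STL}=\nabla r(X_T)\cdot A_T. \tag{3}$$

The estimator $\widehat G_{\rm LV}$ is the sample covariance of $r(X_T)$ and $I$. Both have expectation $D=\mathbb E[r(X_T)I]$, as does $G_{\rm STL}$. More generally, for smooth $h$ with polynomially growing gradient and $s\le t$,

$$\mathbb E[\nabla h(X_t)\cdot A_t\mid\mathcal F_s]=\nabla P_{t-s}h(X_s)\cdot A_s+\mathbb E\Big[h(X_t)\int_s^t\phi\cdot dW\,\Big|\,\mathcal F_s\Big]. \tag{4}$$

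*Proof.* The derivative of the cost is $-\int_0^T(\nabla LV\cdot A+\nabla V\cdot\phi)\,dt+\nabla g(X_T)\cdot A_T$. Since $\nabla LV=L\nabla V-\kappa\nabla^2U\nabla V$, Itô's formula for $\nabla V(X_t)\cdot A_t$ gives (3).

The log-variance loss is the variance of the log-likelihood ratio between the controlled and the optimal path measure. Up to a constant, this ratio is the cost plus $\int_0^Tu\cdot dW$, which equals $V(x_0)+r(X_T)$. Its derivative along a frozen trajectory is $I$.

For (4), write $A_t=J_{s,t}A_s+\int_s^tJ_{s',t}\phi\,ds'$ and use $\mathbb E[J_{s',t}^\top\nabla h(X_t)\mid\mathcal F_{s'}]=\nabla P_{t-s'}h(X_{s'})$. The last expression is the integrand in the martingale representation of $h(X_t)$, so Itô's isometry gives (4). Taking $s=0$ identifies the expectations. ∎

Dropping the stochastic integral in (3) is the "sticking the landing" device of [14]. The mean $\widehat G_{\rm STL}$ of $N$ copies of $G_{\rm STL}$ vanishes identically when $r=0$, so it is robust at the solution. It coincides with $\widehat G_{\rm RE}$ when $U=\Psi$.

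### 2.3 Previous work

The closest analysis is due to Assaraf, Jourdain, Lelièvre and Roux [1]. They study the same tangent process for gradient diffusions and give sufficient conditions for square integrability uniformly in time, which corresponds to order $1/2$. We adopt their bound on the Jacobian by a scalar Feynman–Kac functional. Our concern is the rate that replaces $N^{-1/2}$ when the barriers are high.

Pathwise gradients are known to degrade in chaotic systems [9, 13], where heavy tails and slow ensemble convergence were reported in [7]. Suh et al. [16] describe an "empirical bias" caused by stiff or nearly discontinuous dynamics; see also [12]. To our knowledge, the order of convergence for metastable diffusions has not been determined before.

Several ideas behind the proofs are classical. The link between power tails and zeros of moment Lyapunov functions goes back to [8] and, for flows, to [3]. Lemma A.1 is a supersolution version of the harmonic approximation [15]. Theorem 4.5 combines a horseshoe construction with the principle that topology obstructs the shrinking of curves under a stochastic flow [6].

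## 3 Finite sample properties at a finite horizon

Constants may depend on $U,\Psi,r,x_0,t_0$ and on parameters fixed in a statement. Unless we say otherwise, they do not depend on $\kappa,T,N$ or $\phi$.

**Proposition 3.1 (Log-variance gradient).** For large $\kappa$, we have $\mathbb E|\widehat G_{\rm LV}-D|^2\le C/N$.

For a smooth observable $h$ with $|h|\le1$ and $|\nabla h|\le1$, define its *response* at time $t\ge t_0$ by

$$S(t)=\big|\partial_\delta|_{\delta=0}\,\mathbb E\,h(X_t^{u+\delta\phi})\big|=|\mathbb E[h(X_t)I]|\le1.$$

The observable need not be related to the costs.

**Theorem 3.2 (Relative entropy gradient).** There are $k\ge1$ and $\varepsilon\in(0,1)$ such that the following holds for each $\eta\in(0,\lambda_-)$ and all sufficiently large $\kappa$.

1. Let Assumption 2 hold, let $t\ge t_0$, and put $w=\kappa+t+\log N$. If, for some $h$ as above,

$$\frac{w^k}{S(t)}\le N\le S(t)^k\,e^{\kappa[(\lambda_--\eta)(t-t_0)-\eta]}\qquad\text{and}\qquad T\ge t+2t_0+\frac k\kappa\log w, \tag{5}$$

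then

$$\mathbb P\Big(|\widehat G_{\rm RE}-D|\ge\frac{S(t)}{w^k}\Big)\ge\frac1{100}.$$

2. For all $N$ and $T$,

$$\mathbb E|\widehat G_{\rm RE}-D|^{1+\varepsilon}\le\big(N^{-1}e^{\kappa[(\lambda_++\eta)T+\eta]}\big)^{\varepsilon}.$$

*Proof.* Both results, and the following example, are proved in Appendix A.3. ∎

**Example 3.3 (A plateau of exponential length).** Let $U=(x^2-1)^2$, so that $\lambda_\pm=4$, and let Assumption 2 hold. Take $x_0=0$ and a fixed $T>3t_0$. Let the direction $\phi=\chi(t)\ge0$ equal one near $t=0$.

For each $a<4(T-3t_0)$ there is $k'$ such that, for large $\kappa$ and every $N\in[\kappa^{k'},e^{a\kappa}]$, the error of $\widehat G_{\rm RE}$ exceeds $\kappa^{-k'}$ with probability at least $1/100$. For $N\ge e^{a\kappa}$ with $a>4T$, the error is exponentially small. This includes the optimal control, at which $\widehat G_{\rm LV}$ has no error at all.

## 4 The Monte Carlo order

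### 4.1 An Eyring–Kramers law

**Definition 4.1 (Monte Carlo order).** For fixed $\kappa$, the *order* of an estimator $\widehat G$ is the supremum of all $\gamma\in\mathbb R$ such that, for every direction $\phi$, the family

$$\{N^\gamma(\widehat G-D):\ N\ge2,\ T\ge t_0\}$$

is tight. We denote the three orders by $\gamma_{\rm RE}$, $\gamma_{\rm STL}$ and $\gamma_{\rm LV}$.

Proposition 3.1 gives $\gamma_{\rm LV}\ge1/2$. Because the definition uses tightness, a large variance caused by events that a batch never contains does not by itself lower the order.

**Theorem 4.2 (Order of the pathwise estimators).** As $\kappa\to\infty$, the following holds.

1. Under Assumption 2,

$$-o(1)\le\gamma_{\rm RE}\le(1+o(1))\frac{\omega}{\kappa\lambda_-}.$$

2. The same bounds hold for $\gamma_{\rm STL}$, without Assumption 2, provided that $r$ is not orthogonal in $L^2(\mu)$ to the eigenspace of $\omega$.

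3. Suppose that $U(x)=\sum_{i=1}^dU_1(x_i)$, where $U_1$ also satisfies Assumption 1. This includes the case $d=1$. Then

$$\min(\gamma_{\rm RE},\gamma_{\rm STL})\ge(1-o(1))\frac{\omega}{\kappa\lambda_+}.$$

*Proof.* See Appendix A.4. ∎

The following heuristic explains the ratio. A trajectory lingers at a saddle for time $t$ with probability about $e^{-\kappa\lambda t}$, and its sensitivity then grows to $e^{\kappa\lambda t}$. Such trajectories carry the response at lag $t$, because sensitivities contract inside the wells. A batch contains them only for $t\le\log N/(\kappa\lambda)$. The response that it misses has size $e^{-\omega t}=N^{-\omega/(\kappa\lambda)}$.

**Example 4.3 (The double well).** For $U=\sum_i(x_i^2-1)^2$, the Eyring–Kramers formula gives $\omega\sim\frac{4\sqrt2}{\pi}\kappa e^{-2\kappa}$; see [4] and, for wells of equal depth, [10]. Hence

$$\gamma_{\rm RE}\sim\frac{\sqrt2}{\pi}\,e^{-2\kappa} \tag{6}$$

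under Assumption 2, and in particular at the optimal control.

Formula (6) also holds at $u=0$ in the one-dimensional problem of [11, Section 6.4], where $U=\Psi$ and $r=\nu(x-1)^2$. Indeed, the eigenfunction of $\omega$ is odd and increasing, so it is not orthogonal to $r$, and parts 2 and 3 apply. At the value $\kappa=5$ used there, the right-hand side of (6) is about $2\cdot10^{-5}$.

**Remark 4.4 (Robustness at the solution).** Multiplying $r$ by a small nonzero constant does not change $\gamma_{\rm STL}$. Thus $\widehat G_{\rm STL}$ and $\widehat G_{\rm LV}$ are both unbiased and both vanish at the solution, yet arbitrarily close to it one has exponentially small order and the other has order at least $1/2$.

### 4.2 Negative order in higher dimensions

The product structure in part 3 cannot be dropped.

**Theorem 4.5 (Negative order).** For every $d\ge2$ there is a potential $U$ satisfying Assumption 1, whose only critical points are two minima and one saddle, such that under Assumption 2

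$$\gamma_{\rm RE}<0\qquad\text{for all sufficiently large }\kappa.$$

*Proof.* See Appendix A.5. ∎

For this potential, the worst error over all horizons grows like a positive power of $N$ along a sequence of batch sizes. The dynamics is nevertheless not chaotic. By Lemma A.2 with $p<1$, the sensitivity $A_t$ decays exponentially almost surely, and the single-sample gradients are tight uniformly in $T$.

## 5 Conclusion and outlook

The equivalence between the relative entropy and log-variance gradients is far from uniform in the horizon. For metastable dynamics, the barrier height enters the exponent of the convergence rate of the first estimator and leaves that of the second untouched.

Our results concern continuous time, large $\kappa$ and time-independent gradient controls. In particular, they cover the double well problem of [11] at the zero control, but not at its time-dependent optimal control. Extending them to that case is open. It also remains to determine the order when $\lambda_-<\lambda_+$, and for non-product potentials, where the proof of Theorem 4.5 points to a competition between the rates of folding and of barrier crossing.

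## A Appendix

### A.1 Moment bounds

Let $\rho(x)\le C$ be the largest eigenvalue of $-\nabla^2U(x)$. Then

$$\|J_{s,t}\|\le\exp\Big(\kappa\int_s^t\rho(X_{s'})\,ds'\Big).$$

For a critical point $z$, let $\nu(z)$ be the sum of the positive eigenvalues of $-\nabla^2U(z)$. Define

$$\Lambda_z(p)=p\rho(z)-\nu(z),\qquad\Lambda(p)=\max_z\Lambda_z(p).$$

We have $\Lambda(0)=0$ and $\Lambda(p)<0$ for $0<p<1$. Moreover, $\Lambda_z(1)$ vanishes at saddles of index one and is negative at all other critical points. We can therefore fix $\varepsilon\in(0,1)$ with

$$\Lambda(1-\varepsilon)=-\varepsilon\lambda_-,\qquad\Lambda(1+\varepsilon)=\varepsilon\lambda_+. \tag{7}$$

Let $K_z$ be the closed ball of radius $R/\sqrt\kappa$ about $z$, where $R$ is a large constant.

**Lemma A.1.** Fix $p\ge0$, $\theta\in(0,1]$ and $\ell\in\mathbb R$. For large $R$, and then large $\kappa$, there is a smooth $F$ with $e^{\theta\kappa U}\le F\le Ce^{\theta\kappa U}$ such that

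$$(L+p\kappa\rho)F\le\kappa\ell F\qquad\text{outside the balls }K_z\text{ with }\Lambda_z(p)\ge\ell.$$

Consequently $\exp(\kappa\int_0^t(p\rho(X_s)-\ell)ds)F(X_t)$, stopped on entering those balls, is a supermartingale.

*Proof.* Put $\mathcal L=L+p\kappa\rho-\kappa\ell$ and $F_0=e^{\theta\kappa U}$. Since $|\Delta U|\le C(1+|\nabla U|^2)$,

$$\frac{\mathcal LF_0}{F_0}=-\kappa^2\theta\Big(1-\frac\theta2\Big)|\nabla U|^2+\kappa\Big(\frac\theta2\Delta U+p\rho-\ell\Big)\le\kappa\Big(C-\frac{\theta\kappa}4|\nabla U|^2\Big). \tag{8}$$

This is at most $-\kappa$ outside all the balls, and at most $C\kappa$ inside them.

Let $\Lambda_z(p)<\ell$. Use coordinates $\xi=x-z$ in which $\nabla^2U(z)=\operatorname{diag}(h_i)$. For small $\delta\in(0,\theta)$ set

$$q(\xi)=\frac{2-\delta}2\sum_{h_i<0}h_i\xi_i^2+\frac\delta2\sum_{h_i>0}h_i\xi_i^2.$$

On a sufficiently small fixed neighbourhood of $z$,

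$$\tfrac12|\nabla q|^2-\nabla U\cdot\nabla q=-\delta(1-\tfrac\delta2)\sum_ih_i^2\xi_i^2+O(|\xi|^3)\le0,$$

$$\tfrac12\Delta q+p\rho-\ell\le-c,\qquad q-\theta(U-U(z))\le-c|\xi|^2.$$

The second inequality uses $\frac12\Delta q=-\nu(z)+O(\delta)$.

Let $F_z=\chi_ze^{\kappa(\theta U(z)+q)}$, where the cutoff $\chi_z$ is supported in this neighbourhood and equals one near $z$. Then $F_z\le F_0$ everywhere and $F_z\ge cF_0$ on $K_z$. Near $z$ we have $\mathcal LF_z\le-c\kappa F_z$, and elsewhere $\mathcal LF_z\le C\kappa e^{-c\kappa}F_0$. Hence $F=F_0+C_1\sum_zF_z$ has the required properties for a large constant $C_1$. ∎

Taking $p=\ell=0$ and $\theta=1$ in (8) gives $Le^{\kappa U}\le-\kappa e^{\kappa U}+e^{C\kappa}$. Therefore

$$\mathbb Ee^{\kappa U(X_t)}\le e^{C\kappa},\qquad\mathbb P\big(\max_{s\le t}U(X_s)\ge y\big)\le(1+t)e^{\kappa(C-y)}. \tag{9}$$

By Jensen's inequality, all moments of $X_t$ are bounded uniformly in $t$ and large $\kappa$.

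Near a minimum $m$, (8) also gives $Le^{\kappa(U-U(m))}\le C\kappa$. Thus, for $x\in K_m$ and small fixed $\delta$,

$$\mathbb P_x\big(\max_{s\le t}|X_s-m|\ge\delta\big)\le C(1+\kappa t)e^{-c\kappa\delta^2}. \tag{10}$$

**Lemma A.2.** Let $0<p\le2$. Given $\ell>\Lambda(p)$, $\eta>0$ and $n\ge0$, for large $\kappa$ and all $t\ge0$,

$$\mathbb E\big[|A_t|^p(1+|X_t|)^n\big]\le e^{\eta\kappa}\max_{0\le s\le t\wedge t_0}e^{\kappa\ell(t-s)}. \tag{11}$$

Moreover, there is $n$ such that both $G=G_{\rm RE}$ and $G=G_{\rm STL}$ satisfy

$$\mathbb E|G|^p\le C\kappa^p\sum_{0\le j\le\kappa T}\mathbb E\big[(|A_{j/\kappa}|+\mathbf 1_{j<\kappa t_0})^p(1+|X_{j/\kappa}|)^n\big]\qquad\text{for all }\kappa\ge1. \tag{12}$$

*Proof.* Split $[0,t\wedge t_0]$ into $\lceil\kappa\rceil$ equal intervals with right endpoints $s_j$. Since $\rho\le C$, we have $|A_t|\le C\max_j\exp(\kappa\int_{s_j}^t\rho)$.

Apply Lemma A.1 with $(p,\ell)$ on $[s_j,t]$, and with $(0,\eta/2)$ on $[0,s_j]$. As $(1+|x|)^n\le Ce^{\theta\kappa U(x)}$, the left-hand side of (11) is at most

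$$C\sum_je^{\kappa\ell(t-s_j)}e^{\kappa\eta/2}e^{\theta\kappa U(x_0)}.$$

Choosing $\theta$ small proves (11).

For (12), apply the Burkholder–Davis–Gundy inequality to (3). Split the quadratic variation into intervals of length $1/\kappa$, using the subadditivity of $y\mapsto y^{p/2}$. On the $j$th interval, $|A_s|\le C(|A_{j/\kappa}|+\mathbf 1_{j<\kappa t_0})$.

Since $-x\cdot\nabla U\le C(1+|x|^2)$, the conditional second moments of $B(X_s)$ and $\nabla r(X_s)$ on that interval are bounded by $C(1+|X_{j/\kappa}|)^n$. The conditional Jensen inequality now gives (12). ∎

### A.2 From large sensitivities to large errors

The next lemma shows that a large value of $A$ at some intermediate time cannot always be cancelled by the rest of the trajectory.

**Lemma A.3.** Under Assumption 2 there is $k_0$ such that the following holds for large $\kappa$. Let $w=\kappa+t+\log N$, $\alpha\ge w^{k_0}$ and $T\ge t+2t_0+\frac{k_0}\kappa\log w$. Then

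$$\mathbb P\big(\max_{s\le t}|A_s|\ge\alpha\big)\ge\frac1{2N}\quad\Longrightarrow\quad\mathbb P\Big(|\widehat G_{\rm RE}-D|\ge\frac{\alpha}{Nw^{k_0}}\Big)\ge\frac1{100}.$$

*Proof.* **Step 1: descent into a well.** Let $\sigma$ be the hitting time of the union of the balls $K_m$ around the minima. We claim that

$$\mathbb E_x\Big[\kappa\int_0^\sigma(1+\|\nabla^2U(X_s)\|)\,ds\Big]\le C\log(\kappa+U(x)). \tag{13}$$

Set $\zeta(y)=\sum_z\operatorname{arsinh}(\kappa(y-U(z)))$, where the sum runs over all critical points. Then

$$\zeta'(y)=\sum_z\big(\kappa^{-2}+(y-U(z))^2\big)^{-1/2},\qquad|\zeta''|\le\frac\kappa2\zeta',$$

and so $L\zeta(U)\le\zeta'(U)(C-\frac\kappa2|\nabla U|^2)$.

Outside all the balls, $\zeta'(U)|\nabla U|^2\ge c(1+\|\nabla^2U\|)$. Near a critical point $z$ this follows from $\kappa^{-1}+|U-U(z)|\le C|\nabla U|^2$. Away from the critical points it follows from $\zeta'(U)\ge c/(1+U)$ and Assumption 1. For large $R$ we obtain

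$$L\zeta(U)\le-c\kappa(1+\|\nabla^2U\|)+C\kappa\sum_z\mathbf 1_{K_z}.$$

Suppose $z$ is not a minimum. Apply Lemma A.1 with $p=0$, $\theta=1$ and a negative $\ell$ close to zero. Since $F$ varies by a bounded factor on $K_z$, we get $\mathbb P_x(X_s\in K_z,\ s<\sigma)\le Ce^{\kappa\ell s}$ for $x\in K_z$. By the strong Markov property, the expected time spent in $K_z$ before $\sigma$ is at most $C/\kappa$ from any starting point.

Dynkin's formula and $\zeta(U(x))-\zeta(0)\le C\log(\kappa+U(x))$ now give (13).

**Step 2: the sensitivity survives the descent.** Let $\tau$ be the first time at which $|A|\ge\alpha$. By (9), the event $\{\tau\le t,\ U(X_\tau)\le w\}$ has probability at least $1/(4N)$.

From now on, $\sigma$ is the first visit to a ball $K_m$ after $\tau$. On the event above, (13) and Markov's inequality show that

$$\kappa\int_\tau^\sigma(1+\|\nabla^2U\|)\,ds\le k_1\log w$$

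with conditional probability at least $1/2$, for a constant $k_1$. Put $k_0=k_1+1$. Since $\frac d{ds}|A|\ge-\kappa\|\nabla^2U\||A|-|\phi|$, with probability at least $1/(8N)$ we have

$$\sigma\le T-2t_0,\qquad|A_\sigma|\ge w^{-k_1}\alpha-1\ge\tfrac12w^{-k_1}\alpha\ge1. \tag{14}$$

**Step 3: the well turns sensitivity into Gaussian noise.** Condition on $\mathcal F_\sigma$, on the event (14). Write $\alpha'=|A_\sigma|$ and $T'=T-\sigma\ge2t_0$, and restart the clock at $\sigma$. The process $\tilde A=A/\alpha'$ starts at a unit vector $\xi$. Its forcing is bounded by one and vanishes after time $t_0$.

Up to an $\mathcal F_\sigma$-measurable term, $G_{\rm RE}$ equals $\sqrt\kappa\,\alpha'Y$, where

$$Y=\sqrt\kappa\int_0^{T'}B(X_s)\tilde A_s\cdot dW_s+\kappa^{-1/2}\nabla r(X_{T'})\cdot\tilde A_{T'}.$$

All the following limits, as $\kappa\to\infty$, are uniform in the conditioning and in $T'$.

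By (10), $\max_{s\le2t_0}|X_s-m|\to0$ in probability. With $H=\nabla^2U(m)$, variation of constants gives

$$|\tilde A_s-e^{-\kappa sH}\xi|\le o(1)e^{-c\kappa s}+C/\kappa\qquad(s\le2t_0)$$

with probability tending to one. In particular $|\tilde A_{t_0}|\le1$, and the quadratic variation accumulated by time $2t_0$ tends in probability to

$$\varsigma^2=\int_0^\infty|B(m)e^{-sH}\xi|^2ds.$$

Assumption 2 gives $\varsigma^2\ge c$.

For later times, use the supermartingale of Lemma A.1 started at $t_0$, with $p=1/2$, $\Lambda(p)<\ell<0$ and $\theta$ small. By the maximal inequality, it stays below $e^{\kappa|\ell|t_0/2}$ with probability tending to one. In that case

$$|\tilde A_s|^{1/2}e^{\theta\kappa U(X_s)}\le e^{-\kappa|\ell|s/4}\qquad\text{for all }s\ge2t_0.$$

Since $B$ and $\nabla r$ grow polynomially, the remaining quadratic variation and the terminal term both tend to zero.

By the Dambis–Dubins–Schwarz theorem, $Y$ differs from an $\mathcal N(0,\varsigma^2)$ variable by a term tending to zero in probability. Hence there is $c_0>0$ with $\mathbb P(|Y-y|\ge c_0)\ge1/2$ for all $y\in\mathbb R$. Together with (14), this shows for large $\kappa$ that

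$$\mathbb P(|G_{\rm RE}-y|\ge w^{-k_1}\alpha)\ge\frac1{16N}\qquad\text{for every }y\in\mathbb R.$$

**Step 4: averaging.** The same bound holds for the difference of two independent copies of $G_{\rm RE}$. Lévy's inequality states that $\mathbb P(\max_i|Y_i|\ge y)\le2\mathbb P(|\sum_iY_i|\ge y)$ for independent symmetric $Y_i$. Apply it to $N$ such differences. Undoing the symmetrisation gives

$$\mathbb P\big(N|\widehat G_{\rm RE}-D|\ge\tfrac12w^{-k_1}\alpha\big)\ge\tfrac14(1-e^{-1/16})>\tfrac1{100}.\qquad∎$$

### A.3 Proofs for Section 3

For the mean $\widehat G$ of $N$ independent copies of $G$, we use

$$\mathbb E|\widehat G|^p\le N^{1-p}\mathbb E|G|^p\quad(0<p\le1),\qquad\mathbb E|\widehat G-\mathbb EG|^p\le8N^{1-p}\mathbb E|G|^p\quad(1\le p\le2). \tag{15}$$

The first bound is subadditivity. The second follows from the von Bahr–Esseen inequality $\mathbb E|\sum Y_i|^p\le2\sum\mathbb E|Y_i|^p$ for independent centred variables [2].

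*Proof of Proposition 3.1.* The sample covariance is a U-statistic with kernel $\frac12(r(X_T)-r(X_T'))(I-I')$. Its variance is at most $2/N$ times the second moment of the kernel. This moment is bounded, by (9) and $\mathbb EI^4\le C$. ∎

*Proof of Theorem 3.2.* For part 1, write $S=S(t)$ and let $M_s$ be the continuous martingale (4). Then $|M_0|=S$ and $|M_t|\le|A_t|$. Stopping when $|M|$ reaches $NS$ yields

$$\begin{aligned}S&\le NS\,\mathbb P\big(\max_{s\le t}|M_s|\ge NS\big)+\mathbb E\min(|M_t|,NS)\\&\le NS\,\mathbb P\big(\max_{s\le t}|M_s|\ge NS\big)+N^\varepsilon\,\mathbb E|A_t|^{1-\varepsilon}.\end{aligned}$$

By (7) and (11),

$$\mathbb E|A_t|^{1-\varepsilon}\le\tfrac12e^{-\varepsilon\kappa[(\lambda_--\eta)(t-t_0)-\eta]}.$$

Take $k=\max(1/\varepsilon,k_0+1)$. Then (5) gives $N^\varepsilon\mathbb E|A_t|^{1-\varepsilon}\le S/2$. Thus $|M|$ reaches $NS$ with probability at least $1/(2N)$.

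Next, $|\nabla P_sh|\le C$ for $s\le1/\kappa$. For larger $s$, apply the Bismut–Elworthy–Li formula [5],

$$\nabla P_{1/\kappa}v(x)=\kappa\,\mathbb E_x\Big[v(X_{1/\kappa})\int_0^{1/\kappa}J_{0,s'}^\top\,dW_{s'}\Big],$$

to $v=P_{s-1/\kappa}h$. This gives $|\nabla P_sh|\le C\sqrt\kappa$.

The last term in (4) is bounded by one, so $|M_s|\le C\sqrt\kappa|A_s|+1$. For large $\kappa$, Lemma A.3 therefore applies with $\alpha=NS/\kappa\ge w^{k_0}$, and part 1 follows.

For part 2, insert (11), with $p=1+\varepsilon$, $\ell=\varepsilon(\lambda_++\eta)$ and $\varepsilon\eta/2$ in place of $\eta$, into (12). Sum the geometric series and use (15). ∎

*Proof of Example 3.3.* Take $h=\tanh$ and $t$ slightly smaller than $T-2t_0$. By Theorem 3.2, it suffices to show $S(t)\ge c\kappa^{-1/2}$. We have

$$S(t)=\int_0^{t_0}\chi(s)\,\mathbb E(P_{t-s}h)'(X_s)\,ds,\qquad(P_{t-s}h)'>0.$$

For $s\in[\frac1{2\kappa},\frac1\kappa]$, diffusive rescaling shows that $X_s$ has density at least $c\sqrt\kappa$ on $\{|x|\le\kappa^{-1/2}\}$. Since $P_{t-s}h$ is odd, the integrand is at least $c\sqrt\kappa\,P_{t-s}h(\kappa^{-1/2})$.

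Among paths started at $\kappa^{-1/2}$, those that hit zero contribute nothing by symmetry, and the others contribute positively. The scale density $e^{2\kappa U}$ shows that such a path reaches $K_1$ before zero with probability at least $c$. By (13) and (10), it then does so before time $t/2$ and stays near $1$, except with probability $o(1)$. Hence $P_{t-s}h(\kappa^{-1/2})\ge c$. ∎

### A.4 Proof of Theorem 4.2

Here we fix a small $\eta$ and then a large $\kappa$. Constants may now depend on $\kappa$ and $\phi$.

**The lower bound $-o(1)$.** For fixed $p<1$ and large $\kappa$, Lemma A.2 with $\ell<0$ gives $\sup_T\mathbb E|G|^p<\infty$ for both estimators. Since $D$ is bounded in $T$, (15) shows that the order is at least $1-1/p$.

**The upper bounds.** For bounded $v\ge0$, the parabolic Harnack inequality gives

$$P_{t_0}v(x_0)\le C\inf_{|y-x_0|\le1}P_{2t_0}v(y)\le C\int v\,d\mu.$$

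Thus the law of $X_{t_0}$ has a bounded density with respect to $\mu$. By the Cauchy–Schwarz inequality, $\mathbb E[v(X_{t_0})I]=\langle v,\Xi\rangle_\mu$ for some centred $\Xi\in L^2(\mu)$. If $\Pi$ is the projection onto the eigenspace of $\omega$, then for $v\in L^2(\mu)$,

$$\mathbb E[v(X_t)I]=e^{-\omega(t-t_0)}\big(\langle v,\Pi\Xi\rangle_\mu+o(1)\big)\qquad(t\to\infty). \tag{16}$$

For an eigenfunction $\psi$ of $\omega$, Itô's isometry gives

$$\langle\psi,\Xi\rangle_\mu=\int_0^{t_0}e^{-\omega(t_0-s)}\,\mathbb E[\phi(X_s,s)\cdot\nabla\psi(X_s)]\,ds.$$

This is positive if $\phi$ is $\nabla\psi$ times a suitable cutoff, and we choose $\phi$ in this way. Put

$$t_N=\frac{\log N}{\kappa(\lambda_--2\eta)},\qquad\bar\gamma=\frac{\omega}{\kappa(\lambda_--2\eta)}.$$

For part 1, choose a normalised $h\in C_c^\infty$ with $\langle h,\Pi\Xi\rangle_\mu\ne0$. By (16), $S(t_N)\asymp N^{-\bar\gamma}$. Since $\omega/\kappa\to0$, we may assume $k\omega<\eta\kappa$ and $\bar\gamma<1$. Then (5) holds with $t=t_N$ and $T=2t_N$ for all large $N$. The error is therefore at least $cN^{-\bar\gamma}(\log N)^{-k}$ with probability at least $1/100$, so $\gamma_{\rm RE}\le\bar\gamma$.

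For part 2, take $\psi=\Pi r$ and $T=t_N$. By (16), $|D|\asymp e^{-\omega T}=N^{-\bar\gamma}$. On the other hand, (11) and (15) give

$$\mathbb E|\widehat G_{\rm STL}|^{1-\varepsilon}\le CN^\varepsilon e^{-\varepsilon\kappa(\lambda_--\eta)T}=Ce^{-\varepsilon\eta\kappa T}.$$

Since $\omega<\varepsilon\eta\kappa$ for large $\kappa$, we obtain $\widehat G_{\rm STL}/D\to0$ in probability. Hence $\gamma_{\rm STL}\le\bar\gamma$.

**Part 3.** First let $d=1$. By Sturm's theorem, the eigenfunction $\psi$ changes sign exactly once, and we take it to be positive on the right. Integrating $L\psi=-\omega\psi$ and using $\psi'\in L^2(\mu)$ gives

$$\psi'(x)=2\omega e^{2\kappa U(x)}\int_x^\infty\psi e^{-2\kappa U}dy=-2\omega e^{2\kappa U(x)}\int_{-\infty}^x\psi e^{-2\kappa U}dy>0.$$

So $|\psi|\ge c$ outside a compact set. Since $U'$ grows polynomially, the same formula shows that $\psi'(x)\ge c(1+|x|)^{-n'}$ for some $n'$.

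Differentiating the eigenvalue equation gives $(L+\kappa\rho)\psi'=-\omega\psi'$, because $\rho=-U''$. Let $F$ be given by Lemma A.1 with exponent $1+\varepsilon$, $\theta=1$ and $\ell=\varepsilon(\lambda_++\eta)$. Define

$$\beta=\frac{(1-\eta)\omega}{\kappa\ell},\qquad p=1+\beta\varepsilon,\qquad\tilde F=(\psi')^{1-\beta}F^\beta.$$

For large $\kappa$ we have $\beta<\eta$. The identity $Lv/v=L\log v+\frac12|\nabla\log v|^2$ and the convexity of the square imply

$$(L+p\kappa\rho)\tilde F\le\big(-(1-\beta)\omega+\beta\kappa\ell\big)\tilde F=-(\eta-\beta)\omega\tilde F.$$

The function $\tilde F$ dominates every polynomial, and $\mathbb E\tilde F(X_{t_0})\le\mathbb E(\psi'+F)(X_{t_0})<\infty$. Also $|A_t|\le C\exp(\kappa\int_{t_0}^t\rho)$. Hence $\mathbb E[|A_t|^p(1+|X_t|)^n]$ decays exponentially in $t$.

By (12), $\sup_T\mathbb E|G|^p<\infty$ for both estimators. By (15), their order is at least $1-1/p$, where

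$$p-1=\frac{(1-\eta)\omega}{\kappa(\lambda_++\eta)}.$$

This proves the claim for $d=1$. For a sum of identical potentials, $\omega$ and $\lambda_+$ are those of $U_1$. The bound on the $i$th component of $A$ involves only the $i$th coordinate of $X$. The other coordinates are independent of it and have bounded moments by (9), so the same argument applies. ∎

### A.5 Proof of Theorem 4.5

It suffices to treat $d=2$, since further coordinates can be given a quadratic potential.

**Step 1: the potential.** Let $U_0$ be smooth and even, with $U_0''(0)=-1$, $U_0'<0$ on $(0,1)$, and $U_0(x)=\frac12(x-1)^2$ for $x\ge\frac12$. For a large $a$, to be chosen below, set

$$U(x,y)=a^2U_0(x/a)+\tfrac12y^2+Q(x,y),$$

where $Q\in C_c^\infty((-1,1)\times(1,2))$ and $|\nabla Q|\le\frac12$. Then $y\,\partial_yU\ge y^2/2$. The only critical points are therefore the minima $(\pm a,0)$ and the saddle at the origin. The Hessian is bounded, and Assumption 1 holds.

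Narrow bumps have small gradients and arbitrary Hessians. We can thus choose $Q$ so that, at two points $(0,y_1)$ and $(0,y_2)$,

$$\nabla^2U(0,y_j)=\mathrm{Id}-n_jn_j^\top,\qquad n_j=\big(\cos\tfrac{j\pi}3,\sin\tfrac{j\pi}3\big).$$

On the $y$-axis, neither $\nabla U$ nor $\nabla^2U$ depends on $a$.

**Step 2: a loop that reverses the unstable direction.** In the time $s=\kappa t$, the dynamics is $dZ=-\nabla U(Z)\,ds+db$, where the forcing $b$ is $\kappa^{-1/2}$ times a Brownian motion.

Consider a Lipschitz loop $z(s)$ on the $y$-axis, based at the origin. Let it rest for a long time at $(0,y_1)$, then for a long time at $(0,y_2)$, and move quickly otherwise. The linearised flow along this loop can be made arbitrarily close to $n_2n_2^\top n_1n_1^\top$, whose $(1,1)$ entry is $-1/8$. Fix a loop for which that entry is negative.

The loop is produced by the forcing $b_0(s)=z(s)+\int_0^s\nabla U(z)$. The Lipschitz constant $C_0$ of $b_0$ and its action $I_0=\frac12\int|\dot b_0|^2$ do not depend on $a$.

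For small $\delta$, the flow forced by $b_0$ maps $(\pm\delta,0)$ into $\{\mp x>0,\ |y|<1\}$. The same holds for closed discs $\mathcal D_\pm$ of some radius $\delta'$ around these points. From there the unforced flow converges to $(\mp a,0)$.

**Step 3: crossings multiply.** Let $\mathcal S=\{|y|\le a\}$ and $\mathcal S_\pm=\mathcal S\cap\{\pm x\ge3a/4\}$. A *crossing* is an arc in $\mathcal S$ that joins $\mathcal S_-$ and $\mathcal S_+$. Call a forcing of integer duration *good* if its oscillation on each unit interval is at most $a/100$.

A good forcing maps each of $\mathcal S,\mathcal S_+,\mathcal S_-$ into itself. Indeed, over a unit interval,

$$|y(1)|\le a/e+\tfrac12+a/50\le a.$$

If $x(0)\ge3a/4$, the linear dynamics on $\{x\ge a/2\}$ gives $x(s)\ge a-e^{-s}a/4-a/50$. This exceeds $a/2$ throughout and $3a/4$ at $s=1$. The case of $\mathcal S_-$ is symmetric. In particular, good forcings map crossings to crossings.

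Define a forcing $b_*$ of integer duration $s_*$ in three phases.

1. Keep it constant until $\mathcal S$ has been mapped into $\{|y|\le\delta'\}$.
2. Follow the increments of $b_0$.
3. Keep it constant until the images of $\mathcal D_\pm$ lie in the interior of $\mathcal S_\mp$.

After the first phase, every crossing, oriented from left to right, passes through $\mathcal D_-$ and later through $\mathcal D_+$. For $a\ge200C_0$, the forcing $b_*$ is good with room to spare. The final image of the crossing therefore lies in $\mathcal S$ and visits $\mathcal S_-,\mathcal S_+,\mathcal S_-,\mathcal S_+$ in this order, so it consists of three crossings. Since $\nabla U$ is globally Lipschitz, the same is true for all forcings in a uniform neighbourhood of $b_*$, and these are all good.

By the Cameron–Martin formula, $b$ lies in that neighbourhood with probability at least $\frac12e^{-\kappa I_0}$ for large $\kappa$. It fails to be good with probability at most $Cs_*e^{-c_1\kappa a^2}$, where $c_1$ is an absolute constant. Fix $a$ large enough that also $c_1a^2>I_0$.

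Successive blocks of duration $s_*$ multiply the number of crossings by at least $0$, $1$ or $3$, according to the forcing alone. These factors are independent, and their mean is at least

$$1-Cs_*e^{-c_1\kappa a^2}+e^{-\kappa I_0}>1$$

for large $\kappa$. Fix such a $\kappa$. Constants may depend on it from now on.

Each segment $[-a,a]\times\{y\}$ with $|y|\le1$ is a crossing, so the expected length of its image grows exponentially. With $\mathcal R=[-a,a]\times[-1,1]$, we obtain

$$\int_{\mathcal R}\mathbb E_z\|J_{0,t}\|\,dz\ge e^{ct}\qquad\text{for }t\in(s_*/\kappa)\mathbb N. \tag{17}$$

**Step 4: conclusion.** Choose $t_1\le t_0$ so small that $\|J_{s,t_1}-\mathrm{Id}\|\le\frac12$ for $s\le t_1$. Let $\chi\not\equiv0$ be smooth and supported in $[0,t_1]$, with $0\le\chi\le1$. Let $A^1,A^2$ be the sensitivities in the directions given by $\chi(t)$ times the two coordinate vectors. Then

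$$|A_t^1|+|A^2_t|\ge c\|J_{t_1,t}\|\qquad(t\ge t_1).$$

The density of $X_{t_1}$ is bounded below on $\mathcal R$. By (17), one of the two directions satisfies $\mathbb E|A_t|\ge e^{c_2t}$ along a sequence $t\to\infty$, with $c_2>0$. We also have the deterministic bound $|A_t|\le e^{C_2t}$. Therefore

$$e^{c_2t}\le1+\int_1^{e^{C_2t}}\mathbb P(|A_t|\ge\alpha)\,d\alpha\le1+C_2t\sup_{1\le\alpha\le e^{C_2t}}\alpha\,\mathbb P(|A_t|\ge\alpha).$$

For large $t$ in the sequence, there is thus an $\alpha\le e^{C_2t}$ such that $q=\mathbb P(|A_t|\ge\alpha)$ satisfies $\alpha q\ge e^{c_2t/2}$. Take $N=\max(2,\lceil1/q\rceil)$. Then

$$N\le2e^{C_2t},\qquad\alpha/N\ge\tfrac12e^{c_2t/2},\qquad w=O(t).$$

Lemma A.3 with $T=2t$ gives $|\widehat G_{\rm RE}-D|\ge e^{c_2t/3}$ with probability at least $1/100$. Hence $N^\gamma(\widehat G_{\rm RE}-D)$ is not tight for any $\gamma>-c_2/(3C_2)$. ∎
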